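\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\rk}{\operatorname{rank}_+}
\newcommand{\ee}{\mathrm{e}}

\title{\textbf{Modes and boundaries of large mixtures~of~products}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract} \noindent
Every distribution of $n$ binary random variables is a mixture of $2^{n-1}$ product distributions. For $n=3$, Seigal and Mont\'ufar used binomial inequalities to describe the distributions that need all four components. Up to rescaling, these are the ones with four modes. We determine how far this extends. For $t \geq 32$ and $n \leq t\log_2(2t)$, a mixture of $k$ products has at most $k$ states that are at least $t$ times as likely as each of their neighbours. When $t$ is a power of two, one more variable makes this false. We also show that the boundary of the model with $2^{n-1}-1$ components has at least doubly exponential degree, and we find the maximum divergence to this model.
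\end{abstract}

\section{Introduction}

The simplest graphical model with a hidden variable explains a distribution as a mixture of populations, in each of which the observed variables are independent. One would like to read off from the distribution how many populations are needed. A natural guess is that each pronounced local maximum needs its own. We find how pronounced the maxima must be for this guess to be right. Two notions are involved.
\begin{enumerate}
\item The \emph{mixture of products} model $\Mcal_{n,k}$ consists of the distributions on $\{0,1\}^n$ that are sums of at most $k$ non-negative rank one tensors. The least such $k$ is the non-negative rank $\rk(p)$. Its largest value is $N := 2^{n-1}$, see~\cite{M}.
\item For $t>1$, we call a state $v$ a \emph{$t$-mode} of $p$ if $p(v)>0$ and
$$ p(v) \geq t \, p(v+e_i) \qquad \text{for } i = 1, \ldots, n .$$
Here $v+e_i$ is the neighbour of $v$ obtained by flipping coordinate $i$. A \emph{mode} is a state that is a $t$-mode for some $t>1$.
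\end{enumerate}

The largest mixture model that does not fill the simplex is $\Mcal_{n,N-1}$. Seigal and Mont\'ufar~\cite{SM} give a complete account of the case $n=3$. They show that $\Mcal_{3,3}$ is the closure of the restricted Boltzmann machine $\RBM_{3,2}$, describe it by the signs of six binomials, and find its divergence maximizers. Their description can be read as follows: a strictly positive distribution lies outside $\Mcal_{3,3}$ exactly when rescaling its slices can give it four modes (see Section~\ref{sec:binomial}).

For general $n$, Mont\'ufar and Morton~\cite{MM} show that a distribution in $\Mcal_{n,k}$ can have more than $k$ modes, but has at most $k$ \emph{strong modes}. These are states that are more likely than all their neighbours together; see also~\cite{MR}. Hence there are at most $k$ $t$-modes when $t>n$. We know of no earlier result giving this conclusion for a smaller ratio. Our main theorem gains a logarithmic factor.

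\begin{theorem} \label{thm:modes}
Let $t \geq 32$ and $n \leq t\log_2(2t)$. Then, for every $k$, a distribution in $\Mcal_{n,k}$ has at most $k$ $t$-modes.
\end{theorem}

No more can be gained. Let $E$ and $O$ be the sets of states with an even and an odd number of ones. The \emph{noisy parity} distribution $u_t$ is proportional to $t$ on $E$ and to $1$ on $O$. It has real rank two, and all $N$ even states are $t$-modes.

\begin{theorem} \label{thm:example}
Let $t \geq 2$ be an integer. If $\lfloor n/t \rfloor > \log_2(2t)$, then $u_t \in \Mcal_{n,N-1}$. If $t$ is a power of two, it suffices that $n > t \log_2(2t)$.
\end{theorem}

Thus the range of $n$ in Theorem~\ref{thm:modes} is exact for every power of two $t \geq 32$. For instance, $u_{32}$ has maximal non-negative rank on $192$ variables and not on $193$. Let $t_n$ be the infimum of the $t>1$ for which no distribution in $\Mcal_{n,N-1}$ has $N$ $t$-modes. The results of~\cite{MM,SM} give $t_3=1$ and $t_n \leq n$. The two theorems above give the following.

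\begin{corollary} \label{cor:threshold}
We have $t_n = (1+o(1))\, n/\log_2 n$.
\end{corollary}

We also find how many components can be saved below the threshold.

\begin{theorem} \label{thm:rank}
Every distribution with $N$ $t$-modes has non-negative rank at least $N - N/t$. If $t=t(n)>1$ satisfies $n/t - \log_2 t \to \infty$, then
$$ \rk(u_t) = N - (1-o(1))\, N/t .$$
\end{theorem}

So the saving jumps from $0$ to about $N/t$ while $t$ changes by a factor $1+o(1)$. Next we ask whether $\Mcal_{n,N-1}$ has a short exact description, as it does for $n=3$. Algebraic boundaries of models of small non-negative rank were found in~\cite{ARSZ,KRS,SM}. At the other end of the range we have a lower bound.

\begin{theorem} \label{thm:boundary}
Let $n \geq 4$. A polynomial that vanishes on the boundary of $\Mcal_{n,N-1}$ inside the open simplex, but not on the whole simplex, has degree at least
$$ 3^{\,2^{\lfloor n/4 \rfloor}-1} .$$
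The same bound holds for the sum of the degrees in any quantifier-free semi-algebraic description of the model on the open simplex. No such description uses only homogeneous binomials.
\end{theorem}

In contrast, the divergence maximizers from~\cite{SM} persist in every dimension. Let $u^+$ and $u^-$ be the uniform distributions on $E$ and $O$. We write $D(p \| \Mcal)$ for the least Kullback-Leibler divergence from $p$ to a distribution in $\Mcal$, and $\log$ for the natural logarithm.

\begin{theorem} \label{thm:divergence}
For $1 \leq k<N$ we have
$$ D(u^\pm \| \Mcal_{n,k}) \geq \frac{N-k+1}{N} \log 2 ,$$
with equality if and only if $N-k+1$ is a power of two. The maximum divergence to $\Mcal_{n,N-1}$ is $2^{2-n}\log 2$. It is attained only at $u^+$ and $u^-$, and each has exactly $\binom{n}{2}2^{n-2}$ maximum likelihood estimates.
\end{theorem}

We prove Theorem~\ref{thm:modes} in Section~\ref{sec:modes}. In Section~\ref{sec:parity} we prove Theorems~\ref{thm:example} and~\ref{thm:rank} and relate modes to binomial inequalities. Section~\ref{sec:boundary} concerns the boundary of the model and Section~\ref{sec:ml} its divergence maximizers. Section~\ref{sec:outlook} lists what remains open.

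\section{Counting the modes of a mixture} \label{sec:modes}

We assign a score to each pair of a mixture component and a mode. After setting aside the modes that visibly have their own component, we show that every mode receives a total score of at least one, and that every component gives out at most one.

\subsection{A single component}

A non-negative tensor $q$ of rank one can be written as
\begin{equation} \label{eq:rankone}
q(x) = q(z) \prod_{i \,:\, x_i \neq z_i} r_i, \qquad 0 \leq r_i \leq 1,
\end{equation}
where $z$ is a state at which $q$ is largest. We fix one such $z$ and call it the \emph{peak} of $q$. We call $r = \max_i r_i$ the \emph{spread}. The support of $q$ is a subcube. For $x$ in the support, set
$$ R_q(x) = \sum_{i=1}^n \frac{q(x+e_i)}{q(x)} = \sum_{i \,:\, x_i = z_i} r_i + \sum_{i \,:\, x_i \neq z_i} \frac{1}{r_i}, \qquad \omega_q(x) = 2^{-R_q(x)} .$$
Outside the support, set $\omega_q(x)=0$. These weights satisfy an analogue of Kraft's inequality.

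\begin{lemma} \label{lem:kraft}
If no two states in $B$ are neighbours, then $\sum_{v \in B} \omega_q(v) \leq 2^{-r}$.
\end{lemma}

\begin{proof}
We use the known inequality $2^{-s}+2^{-1/s} \leq 1$ for $0 \leq s \leq 1$, with $2^{-1/0}=0$, and recall its proof. The left side equals one at both endpoints. With $s=\ee^{-y}$, its derivative in $s$ has the sign of $y - (\log 2)\sinh y$. This is concave on $y \geq 0$, vanishes at zero with positive slope, and tends to $-\infty$. So as $s$ goes from $0$ to $1$ the left side first decreases and then increases, which proves the inequality.

The tensor $\omega_q$ has rank one, with factors $(2^{-r_i}, 2^{-1/r_i})$. Choose $i$ with $r_i=r$. Each edge of the cube in direction $i$ contains at most one state of $B$. Hence
\[ \sum_{v \in B} \omega_q(v) \leq 2^{-r} \prod_{j \neq i} \big(2^{-r_j}+2^{-1/r_j}\big) \leq 2^{-r}. \qedhere \]
\end{proof}

Fix a distribution $p$ and a ratio $t \geq 32$, and define $\theta$ by $4^\theta = 2\ee t$. For a non-negative rank one tensor $q$ with $q \leq p$ entrywise, the \emph{score} of $q$ at $v$ is
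$$ \sigma_q(v) = \frac{q(v)}{p(v)} \Big( 1 + \log \big( 2t\,\omega_q(v) \big) \Big) .$$
We set $\sigma_q(v)=0$ if $q(v)=0$.

\begin{lemma} \label{lem:score}
Let $B$ be a set of $t$-modes of $p$. If the peak of $q$ is not in $B$, or if the spread of $q$ is at least $1/\theta$, then $\sum_{v \in B} \sigma_q(v) \leq 1$.
\end{lemma}

\begin{proof}
Let $v \in B$ be in the support of $q$, with $v \neq z$. Choosing $i$ with $v_i \neq z_i$ gives
$$ q(v) = r_i\, q(v+e_i) \leq r\, p(v+e_i) \leq r\, p(v)/t .$$
Since $1+\log a \leq a$ for $a>0$, we obtain $\sigma_q(v) \leq 2r\,\omega_q(v)$. No two $t$-modes are neighbours, so Lemma~\ref{lem:kraft} and the inequality $1-r \leq \log(1/r)$ give
\begin{equation} \label{eq:offpeak}
\sum_{v \in B} 2r\,\omega_q(v) \leq r\, 2^{1-r} \leq r^{1-\log 2} \leq r^{0.3} .
\end{equation}
This proves the lemma when $z \notin B$.

Now let $z \in B$ and $r \geq 1/\theta$, and write $\pi = q(z)/p(z)$. At some neighbour of $z$ the tensor $q$ has the value $r\,q(z)$. Hence $\pi \leq 1/(rt)$, and
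$$ \sigma_q(z) = \pi \Big( 1+\log \frac{2r\,\omega_q(z)}{\pi} \Big) + \pi \log \frac{t\pi}{r} \leq 2r\,\omega_q(z) + \frac{1}{rt} \log \frac{1}{r^2} .$$
Put $r=\ee^{-y}$, so that $0 \leq y \leq \log \theta$. Together with~\eqref{eq:offpeak} we have
$$ \sum_{v \in B} \sigma_q(v) \leq \ee^{-0.3y} + \frac{2}{t}\, y\, \ee^{y} .$$
The right side is convex in $y$ and equals one at $y=0$. At $y = \log\theta$ it equals
$$ \theta^{-0.3} + 4\ee \cdot 4^{-\theta}\, \theta \log \theta .$$
Both summands decrease for $\theta \geq 2$, so it is enough to check $t=32$. There $\theta = 3.721\ldots$, and the summands are less than $0.68$ and $0.31$.
\end{proof}

\subsection{All components together}

\begin{proof}[Proof of Theorem \ref{thm:modes}]
Let $p = q_1 + \cdots + q_k$ with each $q_j$ non-negative of rank one, and let $C$ be the set of $t$-modes of $p$. Call a term \emph{narrow} if its peak lies in $C$ and its spread is less than $1/\theta$. Let $k_0$ be the number of narrow terms, and let $B$ consist of the states in $C$ that are not the peak of a narrow term. Then $|C \setminus B| \leq k_0$, and it remains to show that $|B| \leq k-k_0$.

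Fix $v \in B$. The numbers $q_j(v)/p(v)$ add up to one. Summing over the $j$ for which they are positive, we get
$$ \sum_j \frac{q_j(v)}{p(v)} R_{q_j}(v) \leq \sum_{i=1}^n \frac{p(v+e_i)}{p(v)} \leq \frac{n}{t} \leq \log_2(2t) .$$
By the definition of the score, this says that $\sum_j \sigma_{q_j}(v) \geq 1$.

Suppose $q$ is narrow and $v \in B$ is in its support. Then $v$ and the peak of $q$ are distinct $t$-modes, so they differ in at least two coordinates. Hence $R_q(v) > 2\theta$, so $2t\,\omega_q(v) < 1/\ee$ and $\sigma_q(v)<0$. Lemma~\ref{lem:score} applies to each of the other $k-k_0$ terms. Therefore
\[ |B| \leq \sum_{j=1}^k \sum_{v \in B} \sigma_{q_j}(v) \leq k-k_0 . \qedhere \]
\end{proof}

\section{The non-negative rank of noisy parity} \label{sec:parity}

\subsection{Decompositions from codes}

The estimates above are tight when each mode is the crossing point of $t$ uniform distributions on subcubes of dimension $\log_2(2t)$. We now build such crossings. Subcubes and codes were used to construct mixture decompositions in~\cite{M}. Here the saving comes from the overlaps between the subcubes.

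\begin{proposition} \label{prop:code}
Let $n = d_1+\cdots+d_L$ with all $d_l \geq 1$, and let $1 \leq \lambda < L$. Let $\Dcal$ be a set of even words in $\{0,1\}^L$ such that every odd word has either $0$ or $\lambda$ neighbours in $\Dcal$. Then, for $1 < t \leq L/\lambda$,
$$ \rk(u_t) \leq N - |\Dcal|\, 2^{n-L} \Big( 1 - \sum_{l=1}^L 2^{1-d_l} \Big) .$$
\end{proposition}

\begin{proof}
Flipping the first variable with a fixed probability is a linear map that sends product distributions to product distributions. For a suitable probability it sends $u_{L/\lambda}$ to $u_t$. So we may assume $t=L/\lambda$. We scale $u_t$ to have entries $t$ and $1$.

Split the coordinates into blocks of sizes $d_1, \ldots, d_L$, and let $\beta(x) \in \{0,1\}^L$ list the parities of the blocks of $x$. The set $B = \beta^{-1}(\Dcal)$ consists of $|\Dcal|\,2^{n-L}$ even states. For $c \in \Dcal$ and $1 \leq l \leq L$, the set $\beta^{-1}(\{c, c+e_l\})$ places no condition on block $l$. It is therefore a disjoint union of $2^{n-L+1-d_l}$ subcubes of dimension $d_l$. Add the indicator tensors of these subcubes, over all $c$ and $l$, and divide by $\lambda$. This uses $|B| \sum_l 2^{1-d_l}$ rank one terms. The result equals $t$ on $B$, equals $1$ on the neighbours of $B$, and vanishes elsewhere.

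The rest of $u_t$ is non-negative and vanishes on $B$ and its neighbours. It is supported on the $N-|B|$ disjoint edges $\{v, v+e_1\}$ with $v \in E \setminus B$. A tensor supported on one edge has rank at most one, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Take $L=t$, $\lambda=1$ and $\Dcal=\{0\}$, with blocks as equal in size as possible. Under either hypothesis every $d_l$ is at least $\log_2(2t)$, and some $d_l$ is larger. Hence $\sum_l 2^{1-d_l}<1$, and $\rk(u_t)<N$.
\end{proof}

\begin{example}
Let $n=5$ and $t=2$, with blocks of sizes two and three. The eight states that are even on both blocks are the crossing points of four squares and two three-cubes. Eight edges cover the rest. So $u_2$ has $16$ modes and lies in $\Mcal_{5,14}$.
\end{example}

\subsection{Below the threshold}

In~\eqref{eq:rankone}, write each factor as $(1,r_i) = (1-r_i)(1,0) + r_i(1,1)$ and expand. Every subcube of positive dimension is a disjoint union of edges. With $\delta_z$ the point mass at the peak, we get
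\begin{equation} \label{eq:edges}
q = q(z) \prod_{i=1}^n (1-r_i) \cdot \delta_z + \big(\text{a non-negative combination of indicators of edges}\big).
\end{equation}
We also need a theorem of Kabatyanskii and Panchenko~\cite{KP}: the largest binary code of length $\ell$ and minimum distance three has $(1-o(1))\,2^\ell/(\ell+1)$ words, as $\ell \to \infty$.

\begin{proof}[Proof of Theorem \ref{thm:rank}]
The only sets of $N$ pairwise non-adjacent states are $E$ and $O$. So we may assume that the $t$-modes of $p$ are the even states. Consider the linear form
$$ \Lambda(q) = \sum_{v \in E} \frac{q(v)}{p(v)} - \frac1t \sum_{a \in O,\ p(a)>0} \frac{q(a)}{p(a)} .$$
It is at most zero on the indicator of any edge in the support of $p$. By~\eqref{eq:edges}, it is at most one on any non-negative rank one tensor $q \leq p$. Hence $\rk(p) \geq \Lambda(p) \geq N-N/t$.

For the upper bound we apply Proposition~\ref{prop:code} with blocks as equal in size as possible. Passing to subsequences, we may assume that $t \to \infty$ or that $t$ is bounded.

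If $t \to \infty$, take $L=\lceil t \rceil$ and $\lambda=1$. Obtain $\Dcal$ by appending a parity bit to a largest code of length $L-1$ and minimum distance three. No odd word has two neighbours in $\Dcal$, and $|\Dcal|\,2^{n-L} = (1-o(1))N/t$. The hypothesis gives $n/L - \log_2 L \to \infty$, so $\sum_l 2^{1-d_l} \to 0$.

If $t$ is bounded, take $L=2^m$ with $\sqrt{n} \leq L<2\sqrt{n}$, and $\lambda = \lfloor L/t \rfloor$. We use $\lambda$ cosets of the extended Hamming code. That is, label the $L$ coordinates by the elements of $\mathbb{F}_2^m$, and let $\Dcal$ consist of the even words for which the labels of the ones add up to one of $\lambda$ chosen values. Each odd word has exactly $\lambda$ neighbours in $\Dcal$. Counting edges gives $|\Dcal|\,2^{n-L} = \lambda N/L = (1-o(1))N/t$. Again $\sum_l 2^{1-d_l} \to 0$.
\end{proof}

\subsection{Connection to binomial inequalities} \label{sec:binomial}

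Multiplying $p(x)$ by $\prod_i c_i^{x_i}$, with all $c_i>0$, and normalizing does not change the non-negative rank. We call this \emph{rescaling}.

\begin{proposition} \label{prop:binomial}
A strictly positive distribution $p$ can be rescaled so that all even states are $t$-modes if and only if
\begin{equation} \label{eq:binomial}
p(v)\,p(w) \geq t^2\, p(v+e_i)\,p(w+e_i) \qquad \text{for all $i$ and all $v,w \in E$ with $v_i \neq w_i$.}
\end{equation}
\end{proposition}

\begin{proof}
The inequalities are invariant under rescaling, so they are necessary. Conversely, let $a_i$ and $b_i$ be the largest values of $p(v+e_i)/p(v)$ over the even states with $v_i=0$ and $v_i=1$, respectively. Then~\eqref{eq:binomial} says that $a_ib_i \leq t^{-2}$. Rescaling by $c_i = \sqrt{b_i/a_i}$ turns both maxima into $\sqrt{a_ib_i} \leq 1/t$.
\end{proof}

For $n=3$, the inequalities~\eqref{eq:binomial} compare the two diagonals of each face of the cube. By~\cite[Theorems 1.1 and 1.2]{SM}, a strictly positive distribution lies outside $\Mcal_{3,3}$ exactly when it satisfies~\eqref{eq:binomial} for some $t>1$, possibly after exchanging $E$ and $O$. For general $n$, Theorem~\ref{thm:modes} shows that these binomials still certify maximal non-negative rank, with a constant $t^2 = (1+o(1))(n/\log_2 n)^2$. This constant is asymptotically optimal by Theorem~\ref{thm:example}, since $u_t$ satisfies~\eqref{eq:binomial}.

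\section{The boundary of the model} \label{sec:boundary}

We find a limiting regime in which membership in $\Mcal_{n,N-1}$ can be decided exactly. In this regime the boundary has one piece for each member of a large family of binary trees.

\subsection{A tree of squares}

Let $h = \lfloor n/4 \rfloor$ and split the first $4h$ coordinates into $h$ consecutive blocks of four. For $0 \leq l \leq h$, a \emph{node of depth $l$} is a state with exactly two ones in each of the first $l$ blocks, and no other ones. Let $A \subset E$ be the set of nodes. For a node $v$ of depth $l<h$ and distinct $i,j$ in block $l+1$, write $vi = v+e_i$ and $vij = v+e_i+e_j$. The six nodes $vij$ are the \emph{children} of $v$. This makes $A$ a tree with root $0$. Let $Z \subset O$ be the set of all states $vi$.

\begin{lemma} \label{lem:squares}
Let $Q$ be a subcube that contains two nodes and whose odd states all lie in $Z$. Then $Q$ is a square $\{v, vi, vj, vij\}$.
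\end{lemma}

\begin{proof}
The numbers of ones in the blocks of a state in $Z$ are $(2, \ldots, 2,1,0,\ldots,0)$. So if one state in $Z$ arises from another by adding two ones, these ones lie in consecutive blocks. Suppose $Q$ contains a three-cube, with directions $i,j,k$. Its lowest or its highest vertex is odd. Comparing this vertex with the other three odd vertices shows that the blocks of $i,j,k$ are pairwise consecutive, which is impossible.

Hence $Q$ is a square whose even states are nodes. If they had equal depth, they would differ within one block, and the highest vertex of $Q$ would have three ones in that block. No state in $Z$ does. So one node arises from the other by adding two ones, and is its child.
\end{proof}

Given positive numbers $y(x)$ for $x \in A \cup Z$, we define $f$ on $A$ recursively. At depth $h$ set $f(v)=y(v)$. At smaller depth set
\begin{equation} \label{eq:recursion}
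f(v) = y(v) - \max_{ij|kl} \left( \frac{y(vi)\,y(vj)}{f(vij)} + \frac{y(vk)\,y(vl)}{f(vkl)} \right),
\end{equation}
where the maximum is over the three ways to split the next block into two pairs. Write $y=(y(0),y')$. Let $U$ be the open set of positive $y'$ for which $f(v)>0$ at all nodes $v \neq 0$. For $y' \in U$, let $g(y')$ be the maximum in~\eqref{eq:recursion} at the root, so that $f(0) = y(0)-g(y')$.

A \emph{binary subtree} $T \subset A$ is obtained by choosing a pairing $ij|kl$ at the root, keeping the two corresponding children, and repeating at each kept node of depth less than $h$. There are $3^{2^h-1}$ binary subtrees.

Fix positive constants $\xi_x$ for $x \notin A \cup Z$. For $\epsilon>0$ we extend $y$ to the positive tensor
$$ p_{y,\epsilon}(x) = \begin{cases} y(x), & x \in A \cup Z, \\ \xi_x/\epsilon, & x \in E \setminus A, \\ \xi_x\, \epsilon, & x \in O \setminus Z. \end{cases} $$

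\begin{lemma} \label{lem:inside}
If $y' \in U$ and $y(0)=g(y')$, then $\rk(p_{y,\epsilon})<N$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $T$ be a binary subtree whose pairings attain the maxima in~\eqref{eq:recursion}. For each non-root node $vij \in T$, take the rank one tensor supported on the square $\{v,vi,vj,vij\}$ with values
$$ \frac{y(vi)\,y(vj)}{f(vij)}, \qquad y(vi), \qquad y(vj), \qquad f(vij) .$$
No two of these squares share an odd state. By~\eqref{eq:recursion} and $f(0)=0$, the sum of the $|T|-1$ terms agrees with $p_{y,\epsilon}$ on the union $S$ of the squares. It now suffices to find a perfect matching of the cube that matches every node of $T$ to a state in $S$. The rest of $p_{y,\epsilon}$ is then supported on the other $N-|T|$ edges, giving $N-1$ terms in all.

For $v \in T \setminus \{0\}$, let $v^-$ be obtained by deleting the last one of $v$, and set $0^- = e_4$. The edges $\{v,v^-\}$ lie in $S$ and are pairwise disjoint. They stay disjoint when we forget coordinate $n$. Indeed, suppose $v+e_n = w^-$ with $v,w \in T$. If $n=4$ and $w=0$, then $v=0$. In all other cases the last coordinate of $w^-$ is zero, so $v_n=1$ and $v^-=w^-$. Either way $v=w$.

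Start from the perfect matching of all edges in direction $n$. Whenever $\{v,v^-\}$ is not in it, replace the two edges through $v$ and $v^-$ by the other two sides of the square they span. These squares are disjoint, so we obtain the required matching.
\end{proof}

\begin{lemma} \label{lem:outside}
If $y' \in U$ and $y(0)>g(y')$, then $\rk(p_{y,\epsilon})=N$ for all sufficiently small $\epsilon$.
\end{lemma}

\begin{proof}
Suppose that $p_{y,\epsilon}$ is a sum of $N-1$ non-negative terms of rank at most one, along a sequence $\epsilon \to 0$. After passing to a subsequence, each term $q$ either converges, or has a fixed peak $z$ with $q(z) \to \infty$. In the second case $z \in E \setminus A$. Since the odd entries are bounded, \eqref{eq:rankone} shows that all other even entries of $q$ are at most a constant times $1/q(z)$, and so tend to zero. Every state in $E \setminus A$ must therefore be the peak of such a term, and at most $|A|-1$ terms converge. The sum of their limits equals $y$ on $A$, is at most $y$ on $Z$, and is zero on $O \setminus Z$.

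We form a multigraph on $A$ from these limits. A limit whose support contains exactly one node gives a loop. By Lemma~\ref{lem:squares}, a limit whose support contains more nodes is supported on a square $\{v,vi,vj,vij\}$, and it gives an edge from $v$ to $vij$. There are fewer edges and loops than nodes. So some connected component $K$ is a tree, without loops or multiple edges. Let $v^*$ be its node of least depth. Set $\phi(v^*)=0$. For the other $v \in K$, let $\phi(v)$ be the value at $v$ of the term that joins $v$ to its parent.

We show that $\phi(v) \geq f(v)$ on $K$, by descending induction on the depth. At depth $h$ both sides equal $y(v)$. At smaller depth, let $q_{ij}=q_{ji}$ be the term that joins $v$ to $vij \in K$. Put $\alpha_{ij} = q_{ij}(vi)/y(vi)$, with $\alpha_{ij}=0$ if $vij \notin K$. Then $\sum_j \alpha_{ij} \leq 1$ for each $i$. Since $q_{ij}$ has rank one, the induction hypothesis gives
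$$ y(v)-\phi(v) = \sum_{vij \in K} \frac{q_{ij}(vi)\,q_{ij}(vj)}{\phi(vij)} \leq \sum_{i<j} \alpha_{ij}\,\alpha_{ji}\, \frac{y(vi)\,y(vj)}{f(vij)} .$$
Let each $i$ independently choose at most one partner, choosing $j$ with probability $\alpha_{ij}$. The pairs that choose each other are disjoint, and $\{i,j\}$ is such a pair with probability $\alpha_{ij}\alpha_{ji}$. So the right side is an average over partial pairings of the block, and is at most the maximum in~\eqref{eq:recursion}. This completes the induction.

We obtain $0 = \phi(v^*) \geq f(v^*)$. But $f$ is positive at every node, a contradiction.
\end{proof}

\subsection{The degree bound}

\begin{proof}[Proof of Theorem \ref{thm:boundary}]
Let $F$ be a polynomial as in the statement. Using $\sum_x p(x)=1$, we make it homogeneous without raising its degree. It then vanishes at all positive tensors on the boundary of the cone $\{\rk<N\}$. Choose the constants $\xi_x$ so that $F(p_{y,\epsilon})$ is not identically zero. It is a Laurent polynomial in $\epsilon$. Its lowest coefficient is a non-zero polynomial $F_0(y)$ with $\deg F_0 \leq \deg F$.

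Fix $y' \in U$ and $\tau>0$. By Lemmas~\ref{lem:inside} and~\ref{lem:outside}, for each small $\epsilon$ there is a value $y(0) \in [g(y'), g(y')+\tau]$ with $F(p_{y,\epsilon})=0$. Letting $\epsilon \to 0$ and then $\tau \to 0$ gives
$$ F_0\big(g(y'),y'\big)=0 \qquad \text{for all } y' \in U .$$

For a binary subtree $T$, let $g_T(y')$ be the rational function obtained by using the pairings of $T$ in place of the maxima in~\eqref{eq:recursion}. We can choose $y'$ with $y=1$ on $Z$, with $f=1$ on $T \setminus \{0\}$, and with $f=2$ on $A \setminus T$. There the pairings of $T$ are the unique maximizers. So $g=g_T$ on a non-empty open set, and $F_0(g_T(y'),y')$ vanishes identically. On this open set $g_T$ is strictly decreasing in $y(v)$ for $v \in T \setminus \{0\}$, and it does not involve $y(v)$ for the other nodes. Hence the $g_T$ are distinct. As a polynomial in $y(0)$ over the field $\RR(y')$, the polynomial $F_0$ has at least $3^{2^h-1}$ roots. This proves the degree bound.

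Given a quantifier-free description, let $F$ be the product of those polynomials in it that are not identically zero on the simplex. Membership is locally constant where $F \neq 0$, so the bound applies to $F$. If all factors were homogeneous binomials, $F_0$ would be a product of monomials and binomials. Then a positive power of $g_T$ would be a constant times a Laurent monomial. This is impossible, since $g_T$ is an affine function of $y(e_1)$ with both coefficients non-zero.
\end{proof}

\section{Maximum likelihood} \label{sec:ml}

We first bound the divergence to a single product distribution. Let $n \geq 2$. For a function $\mu$ on $E$, let $\gamma(\mu)$ be the difference between its two largest values, counted with multiplicity.

\begin{lemma} \label{lem:divergence}
Let $\mu$ be a distribution supported on $E$, and let $q$ be a product distribution. Then $D(\mu\|q) \geq (1-\gamma(\mu)) \log 2$. If equality holds, then $\gamma(\mu)=0$ or $q=\mu$ is a point mass.
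\end{lemma}

\begin{proof}
Let $z$ be the peak of $q$. If $z$ is odd, then $q(E) \leq \frac12$ by~\eqref{eq:edges}, and $D(\mu\|q) \geq \log 2$. Suppose $z$ is even. Let $w$ maximize $\mu$ on $E \setminus \{z\}$, so that $\mu(z)-\mu(w) \leq \gamma(\mu)$. Put $\rho = \sqrt{q(w)/q(z)}$. If $w$ and $z$ differ in coordinates $i$ and $j$, then $r_ir_j \geq \rho^2$, and so $(1-r_i)(1-r_j) \leq (1-\rho)^2$. By~\eqref{eq:edges},
$$ 2q(E) \leq 1+q(z)(1-\rho)^2 .$$
Let $c=\min\{2,1/\rho\}$. Define $\psi(z)=2/c$, $\psi(w)=2c$, and $\psi=2$ on the rest of $E$. Then
$$ \sum_{v \in E} \psi(v)q(v) \leq 1+q(z) \Big( (1-\rho)^2 + \frac{2}{c}-2 + (2c-2)\rho^2 \Big) .$$
The bracket equals $-(1-\rho)^2$ for $\rho \geq \frac12$ and $\rho(3\rho-2)$ for $\rho \leq \frac12$. So the sum is at most one, and Jensen's inequality gives
$$ D(\mu\|q) \geq \sum_{v \in E} \mu(v) \log \psi(v) = \log 2 - \big(\mu(z)-\mu(w)\big)\log c \geq (1-\gamma(\mu))\log 2 .$$
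The first inequality is strict if $0<\rho<1$. If $\rho=1$ then $c=1$, and equality needs $\gamma(\mu)=0$. If $\rho=0$ and the divergence is finite, then $\mu(w)=0$ and $\mu=\delta_z$, so equality needs $q=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:divergence}]
By symmetry we consider $u^+$. Let $p=\sum_{j=1}^k \lambda_j q_j$ be a mixture of product distributions that is positive on $E$. For $v \in E$ put $\pi_j(v) = \lambda_j q_j(v)/p(v)$, and let $m_j = \sum_{v \in E} \pi_j(v)$. Omitting the terms with $m_j=0$, the chain rule and Lemma~\ref{lem:divergence} give
$$ D(u^+\|p) = \sum_j \frac{m_j}{N} \log \frac{m_j/N}{\lambda_j} + \sum_j \frac{m_j}{N}\, D\Big( \frac{\pi_j}{m_j} \,\Big\|\, q_j \Big) \geq \frac{\log 2}{N} \Big( N - \sum_j \gamma(\pi_j) \Big) .$$
Choose a maximizer of each $\pi_j$. Since $k<N$, some even state $w$ is never chosen. Then $\gamma(\pi_j) \leq \max \pi_j - \pi_j(w) \leq 1-\pi_j(w)$, and so $\sum_j \gamma(\pi_j) \leq k-1$. This proves the inequality.

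Suppose equality holds. Then $\lambda_j = m_j/N$ and $\max \pi_j=1$ for all $j$. By Lemma~\ref{lem:divergence}, either $\gamma(\pi_j)=0$, or $q_j$ is a point mass and $\gamma(\pi_j)=1$. So $k-1$ components are point masses at distinct even states, where the remaining component vanishes. The support of that component is a subcube with exactly $N-k+1 \geq 2$ even states. Hence $N-k+1$ is a power of two. The component is uniform on the subcube, since the product of the marginals is the unique closest product distribution. Conversely, each such subcube gives equality. For $k=N-1$, the maximum likelihood estimates thus correspond to the $\binom{n}{2}2^{n-2}$ squares in the cube.

The matching upper bound is due to Mont\'ufar, Rauh and Ay~\cite{MRA}, and we identify the maximizers by the argument used for $n=3$ in~\cite{SM}. Given any distribution $p$ and a square $Q$, replace $p$ on $Q$ by the rank one matrix with the same marginals, and split the rest of the cube into $N-2$ edges. This shows that $D(p\|\Mcal_{n,N-1}) \leq p(Q)\, I_Q$, where $I_Q \leq \log 2$ is the mutual information of $p$ conditioned on $Q$. Each family of $2^{n-2}$ parallel squares partitions the cube, so the divergence is at most $2^{2-n}\log 2$. Equality forces every square to have mass $2^{2-n}$, spread evenly over one diagonal. Then every edge has exactly one endpoint in the support, and $p=u^\pm$.
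\end{proof}

\section{Outlook} \label{sec:outlook}

Three features of $\Mcal_{3,3}$ behave differently as $n$ grows. The divergence maximizers stay the same. The binomial inequalities remain a certificate of maximal rank once a constant close to $(n/\log_2 n)^2$ is inserted. The short exact description is lost.

Some questions remain. We do not know whether Theorem~\ref{thm:modes} holds for all $t<32$. For integers $t \geq 32$ that are not powers of two, Theorems~\ref{thm:modes} and~\ref{thm:example} leave fewer than $t$ values of $n$ undecided. The tree in Section~\ref{sec:boundary} uses a small part of the cube, and a denser one might raise the exponent $n/4$ to $(1-o(1))n$.

Finally, the closure of $\RBM_{n,m}$ lies in $\Mcal_{n,2^m}$. So Theorem~\ref{thm:rank} shows that a restricted Boltzmann machine needs at least $n-1$ hidden units to have $2^{n-1}$ $t$-modes, for any $t>2$. It would be interesting to know the exact number as a function of $n$ and $t$.

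\end{document}
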